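# Sharp Bounds for Weighted Empirical Distribution Functions in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For each $n$, let $X_1,\dots,X_n$ be independent and uniformly distributed on $(0,1)^d$, where the dimension $d=d_n$ may vary with $n$. We denote the Lebesgue measure of a set $R$ by $|R|$ and put

$$\hat F_n\{R\}=n^{-1}\sum_{i=1}^n 1_R(X_i). \tag{1.1}$$

For a quadrant $R=\prod_j(0,t_j]$ this is the empirical d.f. at $t$. Letting $R$ run through either the quadrants or the axis-parallel rectangles of the unit cube, we consider the weighted supremum

$$\|V_{n,\nu}\|_u=\sup_{u\le |R|\le 1/2}\frac{n^\nu\,\bigl|\hat F_n\{R\}-|R|\bigr|}{(|R|(1-|R|))^{1-\nu}},\qquad 0\le\nu\le\tfrac12, \tag{1.2}$$

and the likelihood ratio weighting

$$K_n(R)=n|R|\,h\bigl(\hat F_n\{R\}/|R|\bigr),\qquad h(r)=r\log r-r+1. \tag{1.3}$$

For $d=1$ the limit law of the standardized process is due to Eicker (1979) and Jaeschke (1979). The weighting (1.3) is the Poisson form of that of Berk and Jones (1979); see Li and Siegmund (2015). For fixed $d$, Einmahl and Mason (1985) gave an integral test for the untruncated supremum over quadrants, and showed that its logarithm, divided by $\log\log n$, has upper limit $(1-\nu)d$. Truncated suprema were studied by Alexander (1987) and Einmahl (1987), multivariate spacings by Deheuvels et al. (1988), and the largest empty quadrant by Fill et al. (2024). All of these keep $d$ fixed.

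When $d$ grows, the unweighted supremum has order $(d/n)^{1/2}$ (Heinrich et al. (2001), Doerr (2014)), and the inequalities of Giné and Koltchinskii (2006) bound weighted suprema from above. To our knowledge, however, even the order of the volume $D_n$ of the largest empty rectangle was not known. For $n/d$ large, Hinrichs et al. (2020) bounded $nED_n$ from below by a multiple of $\log n+d$. Litvak and Livshyts (2022) bounded $nD_n$ from above, with high probability, by a multiple of $\log n+d\log\log(n/d)$.

We determine the extreme deviations over boxes of volume $u$, where $u\to0$ and $nu\ge d$. This covers all $d=o(n)$ for rectangles, and all $d=o(n)$ tending to infinity for quadrants. One consequence is a law of the iterated logarithm with three exact terms. If $(\log\log n)^2\le d=o(n)$, then the supremum over all quadrants satisfies

$$\sup_R K_n(R)=d\Bigl(\log\log\frac nd+\log\log\log\frac nd+1+o_P(1)\Bigr). \tag{1.4}$$

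Another closes the gap for empty rectangles: for every sequence $d=o(n)$,

$$nED_n\sim\log n+2d\log\log\frac nd. \tag{1.5}$$

## 2. Main Results

We state one theorem and three corollaries, all proved in Section 3. The word *box* means a quadrant throughout, or a rectangle throughout. Boxes may be open or closed. Let $m$ be the number of movable faces of a box, let $s=\log(1/u)$, and define

$$m=d,\qquad G=d\log s,\qquad \Gamma(s)=d\log(es/d)\qquad\text{for quadrants}, \tag{2.1}$$

$$m=2d,\qquad G=s+2d\log s,\qquad \Gamma(s)=\min_{\beta>1}\{\beta s-d\log(\beta(\beta-1))\}\qquad\text{for rectangles}. \tag{2.2}$$

Let $r_n>1$ solve $nu\,h(r_n)=G$, and put

$$H^+=nu(r_n-1-\log r_n),\qquad H^-=G,\qquad \lambda^\pm=\Gamma(s)+m\log H^\pm. \tag{2.3}$$

Let $T_n^+(u)$ be the supremum of $K_n(R)$ over the boxes in the cube with $|R|=u$ and $\hat F_n\{R\}\ge u$. Define $T_n^-(u)$ in the same way with $\hat F_n\{R\}\le u$; an empty supremum is $0$. Let $D_n$ be the largest volume of a box in the cube that contains no observation.

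Finally, put $\Delta=G^{3/5}+\log s$. We write $A_n\doteq a_n$ if, for an absolute constant $C$ and every $\varepsilon>0$,

$$P(|A_n-a_n|>\varepsilon d+C\Delta)\to0. \tag{2.4}$$

**Theorem.** *Let $d=d_n$ and $u=u_n$ satisfy $u\to0$ and $nu\ge d$. For quadrants assume also that $d\to\infty$. Then $\lambda^\pm\sim G$ and $d+\Delta=o(G)$, and the following hold.*

(i) *We have*

$$T_n^+(u)\doteq\lambda^+,\qquad T_n^-(u)\doteq\min(nu,\lambda^-). \tag{2.5}$$

(ii) *With the choice $u=d/n$,*

$$nD_n\doteq\lambda^-. \tag{2.6}$$

*If $d\ge(\log n)^2$, the errors in (2.5) and (2.6) are $o(d)$ almost surely, however the samples for different $n$ are coupled.*

**Corollary 1.** *Under the assumptions of the Theorem, for $0\le\nu\le\frac12$,*

$$\frac{\|V_{n,\nu}\|_u}{(nu)^\nu(r_n-1)}\to1\quad\text{in probability}. \tag{2.7}$$

*In particular, $\|V_{n,1/2}\|_u/(2G)^{1/2}\to1$ in probability if $nu/G\to\infty$. For quadrants with $d\ge(\log s)^2$ and $nu/(d(\log s)^3)\to\infty$,*

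$$(nu)^{1-2\nu}\|V_{n,\nu}\|_u^2=2d(\log s+\log\log s+1+o_P(1)). \tag{2.8}$$

For rectangles, fixed $d$ and $nu=(\log n)^\alpha$ with $0<\alpha<1$, (2.7) gives the constant $1/(1-\alpha)$ of Corollary 4 in Einmahl and Mason (1985). The next two corollaries involve no truncation.

**Corollary 2.** *Consider quadrants, with $d\to\infty$ and $s=\log(n/d)\to\infty$. Then $\sup_RK_n(R)/(d\log s)\to1$ in probability. If $d\ge(\log s)^2$, then*

$$\sup_RK_n(R)=d(\log s+\log\log s+1+o_P(1)). \tag{2.9}$$

*Both statements also hold for each of the two one-sided suprema, and for $nD_n$.*

**Corollary 3.** *Consider rectangles, with any $d=d_n\ge1$ such that $s=\log(n/d)\to\infty$. Then*

$$\frac{nD_n}{\log n+2d\log s}\to1\quad\text{in probability and in }L^1. \tag{2.10}$$

*If $d/s\to\infty$, then*

$$nD_n=2d(\log s+\log\log s+1+o_P(1)). \tag{2.11}$$

When $d\ge(\log n)^2$, every convergence in probability in the corollaries holds almost surely. By the probability integral transformation, the results extend to independent coordinates with continuous distributions, with $|R|$ read as the probability of $R$. We do not obtain limit distributions, and we do not treat $d$ comparable with $n$.

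## 3. Proofs

The upper bounds separate the contributions of the $m$ faces of a box. For the lower bounds we optimize the faces one after another and apply the second moment method. Concentration then raises a small probability to one near $1$, a device we take from Frieze (1990). The factors $H^\pm$ are local constants of the kind introduced by Pickands (1969); compare Loader (1991) for Poisson scans in fixed dimension. We begin with some notation and five inequalities.

The letters $c,C$ denote absolute positive constants. Put $\kappa(r)=h(r)$ for $0\le r\le1$ and $\kappa(r)=r-1-\log r$ for $r>1$. Differentiation shows that $\kappa/h$ decreases on $(1,\infty)$, that $\phi(r)=(r-1)^2/h(r)$ increases on $[0,\infty)$, and that

$$\frac{h(r)}{1+\log(r\vee1)}\le\kappa(r)\le\min\{h(r),2(\sqrt r-1)^2\},\qquad \phi(r)\le2(r\vee1). \tag{3.1}$$

The minimizer in (2.2) satisfies $d/s\le\beta-1\le2d/s$. For rectangles this gives
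$$\Gamma(s)+m\log m=s+d\log s+d\log(d\wedge s)+O(d).$$
Also $d\log(s/(d\wedge s))=o(G)$, as is seen by treating $d\le s/\log s$ and $d>s/\log s$ separately. Thus for both kinds of box, uniformly in $d$,

$$0<\Gamma'(s)\le1+m/s,\qquad \Gamma(s)+m\log m\sim G\quad(s\to\infty). \tag{3.2}$$

Let $N$ be a Poisson process of intensity $n$ on $\mathbb R^d$. Define $K(R)$, $T^\pm$ and $D$ as before, with $N$ in place of $n\hat F_n$. Auxiliary boxes may extend outside the cube. For $r\ge0$, with $0^0=1$, put

$$\Lambda_r(A)=r^{N(A)}e^{-(r-1)n|A|}. \tag{3.3}$$

These variables have mean one, and are multiplicative and independent over disjoint sets. Moreover $K(R)=\max_r\log\Lambda_r(R)$.

**Inequality 1.** *For a bounded Borel set $U$ and $p>1$,*

$$\Bigl\|\sup_R\Lambda_r(R\cap U)\Bigr\|_p\le\Bigl(\frac p{p-1}\Bigr)^m\exp\{(p-1)(r\vee1)^{p-1}h(r)\,n|U|\}. \tag{3.4}$$

*Proof.* This is the argument of Cairoli (1970). A box is cut out by $m$ movable half-spaces. As one of them grows, $\Lambda_r(R\cap U)$ is a martingale for the filtration generated by the points in that half-space. Its supremum over any of the other faces is therefore a submartingale. Apply Doob's inequality $m$ times. It remains to note that $\log E\Lambda_r(U)^p=n|U|(r^p-1-p(r-1))$, and that a comparison of second derivatives gives
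$$r^p-1-p(r-1)\le p(p-1)(r\vee1)^{p-1}h(r).\qquad\text{Q.E.D.}$$

**Inequality 2.** *Let $v\ge\frac12$, and let $N^+$ and $N^-$ be the largest and smallest counts of boxes of volume $v/n$ in the cube. For $b,z>0$,*

$$\max\{P(N^+\ge b)P(N^+\le b-z),\ P(N^-\le b)P(N^-\ge b+z)\}\le\exp\Bigl(-\frac{cz^2}{(b\vee v)+z}\Bigr), \tag{3.5}$$

$$P(nD\ge v)\,P(nD\le v-z)\le\exp\bigl(-c\min(d^2z^2/v^3,\ dz/v)\bigr). \tag{3.6}$$

*Proof.* The convex distance inequality of Talagrand (1995) has the following standard consequence. Suppose a function $f$ of independent variables changes by at most $1$ when one variable is altered, and that $f\ge b$ is always certified by $\lceil b\rceil$ of the variables. Then
$$P(f\ge b)P(f\le b-z)\le\exp(-z^2/(4\lceil b\rceil)).$$
Apply this to the largest count of $k$ uniform points, each present with probability $n/k$, and let $k\to\infty$. This proves the bound for $N^+$.

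For a functional $Y$ of $N$, let $\nabla_xY$ be the change caused by adding a point at $x$. Wu (2000) proved that
$$E(Ye^Y)-Ee^Y\log Ee^Y\le E\Bigl[e^Y\int\bigl(\nabla_xY\,e^{\nabla_xY}-e^{\nabla_xY}+1\bigr)\,n\,dx\Bigr].$$
Suppose $Y$ has all exponential moments and $\int(\nabla_xY)^2e^{a_0|\nabla_xY|}\,n\,dx\le w$ a.s. Herbst's argument then gives $\log Ee^{a(Y-EY)}\le a^2w/2$ for $|a|\le a_0$. Hence
$$P(Y\le b)P(Y\ge b+z)\le\exp(-\tfrac14\min(z^2/w,\,a_0z)).$$

For $Y=N^-$ we have $0\le\nabla_xY\le1_R(x)$, where $R$ is a minimizing box. So we may take $a_0=1$ and $w=ev$.

For $Y=\min(v,nD)$, choose an empty box $R$ with $n|R|=Y$. A new point $x\in R$ can be cut off by lowering one upper face. This loses a fraction $\xi(x)$ of the volume, where $\xi(x)$ is the smallest of the $d$ relative distances from $x$ to the upper faces. Thus $|\nabla_xY|\le v\xi(x)1_R(x)$. For $x$ uniform in $R$ we have $P(\xi>a)\le e^{-da}$. So we may take $a_0=d/(2v)$ and $w=16v^3/d^2$. Q.E.D.

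**Inequality 3.** *Let $\pi$ be a unit Poisson process on the half-line, $M(z)=r^{\pi(z)}e^{-(r-1)z}$, and $M^*=\sup_{z\le\tau}M(z)$. Then*

$$1+\kappa(r)\tau\le EM^*\le2+\kappa(r)\tau. \tag{3.7}$$

*Proof.* For $r=0$ direct integration gives $EM^*=1+\tau$. For $r>0$ let $dQ=M(\tau)\,dP$, so that $\pi$ has rate $r$ under $Q$.

If $r<1$, then $M$ has no upward jumps, and optional stopping gives $aP(M^*>a)=Q(M^*>a)$ for $a\ge1$. Therefore
$$EM^*=1+E_Q\log M^*=1+h(r)\tau+E_Q\log(M^*/M(\tau)).$$
The last term lies in $[0,1]$ by the maximal inequality for the $Q$-martingale $z\mapsto M(\tau-z)/M(\tau)$.

If $r>1$, write $EM^*=E_Q\sup_zM(\tau-z)/M(\tau)$. This is the previous case with $(1/r,r\tau)$ in place of $(r,\tau)$, and $rh(1/r)=\kappa(r)$. Q.E.D.

We measure sets of rectangles $\prod_j[a_j,b_j]$ by $\mu=\prod_j(b_j-a_j)^{-2}da_j\,db_j$, and sets of quadrants by $\mu=\prod_jt_j^{-1}dt_j$.

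**Inequality 4.** *Let $s\ge1$ and $L\ge1$, let $I\subset[s,\infty)$ be an interval, and let $R$ be a box. Then*

$$\mu\{B\subset[0,1]^d:|B|\ge e^{-s}\}\le e^{\Gamma(s)}, \tag{3.8}$$

$$\mu\{B\subset[0,1]^d:\log(1/|B|)\in I\}\ge c|I|e^{\Gamma(s)}/s, \tag{3.9}$$

$$\mu\{B:|R\cap B|^2\ge e^{-3L}|R||B|\}\le e^{15L}(CL/m)^m. \tag{3.10}$$

*Proof.* The integral of $|B|^\beta$ over boxes in the cube is $\beta^{-d}$ for quadrants and $(\beta(\beta-1))^{-d}$ for rectangles. Markov's inequality gives (3.8).

The density $f$ of $\log(1/|B|)$ under $\mu$ is the $d$-fold convolution of $1$, respectively $e^x-1$, on $(0,\infty)$. It is therefore nondecreasing. For the optimal $\beta$, the function $f(x)e^{-\beta(x-s)-\Gamma(s)}$ is the density of a sum of independent exponential variables with total mean $s$. Its maximum is at least $1/(2s)$. A log-concave density at its mean is at least $1/e$ times its maximum (Fradelizi (1997)). Hence $f(s)\ge e^{\Gamma(s)}/(2es)$, which gives (3.9).

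For (3.10) we may take $R=[0,1]^d$, by the invariance of $\mu$. For a side $I'$ of $B$, put $\rho=|I'\cap[0,1]|^2/|I'|$. Let $\xi\in\mathbb R^{m/d}$ be the displacement of the movable endpoints of $I'$ from those of $[0,1]$. Then $\rho\le|I'|$ and $\rho\le(1+\|\xi\|_1)^{-1}$. For $\gamma\ge5$, the one-dimensional $\mu$-integral of $\rho^\gamma$ is thus at most
$$\int(1+\|\xi\|_1)^{2-\gamma}d\xi\le(C/\gamma)^{m/d}.$$
Multiply over the coordinates and apply Markov's inequality with $\gamma=5+m/L$. Q.E.D.

**Inequality 5.** *Let $s\ge1$ and $\lambda=my$ with $y\ge C$. If $vh(r)\le\lambda$, then, for boxes in the cube,*

$$E\sup_{e^{-s}\le|R|\le v/n}\Lambda_r(R)\le(v\kappa(r)+2my^{3/4})^m\exp\{\Gamma(s+1)+Cm/\log y\}. \tag{3.11}$$

*Moreover*

$$P\Bigl(\sup_{|R|\ge e^{-s}}K(R)>\lambda\Bigr)\le Cs\lambda\exp\{\Gamma(s+1)+m\log\lambda-\lambda+Cm/\log y\}. \tag{3.12}$$

*Proof.* Put $\ell=y^{-3/4}$ and $\delta=\ell/m$. For a box $B$ with $n|B|\le v$, let $B^+$ be obtained by moving every movable face outward by $\delta$ times the corresponding side of $B$. Then $B^+$ is the disjoint union of $B$, of $m$ slabs of volume $\delta|B|$ standing on the faces of $B$, and of a remainder $U$ with $|U|\le\ell^2|B|$. A box between $B$ and $B^+$ meets each slab in an initial segment. By independence and (3.7),
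$$E\sup_{B\subset R\subset B^+}\Lambda_r(R)\le(2+v\kappa(r)\delta)^m\,E\sup_R\Lambda_r(R\cap U).$$

Since $h(r)n|U|\le my^{-1/2}$, the last factor is at most $e^{Cm/\log y}$. For $r\le2$ this follows from (3.4) with $p=\frac14\log y$. For $r>2$ it follows from $\Lambda_r(R\cap U)\le r^{N(U)}$ and $r-1\le3h(r)$.

Now move each face of a box $R$ inward by at most $\delta/(1+2\delta)$ times its side. The resulting boxes $B$ satisfy $B\subset R\subset B^+$ and $|B|\ge|R|/e$, and they form a set of $\mu$-measure at least $\delta^me^{-2\ell}$. Consequently the supremum in (3.11) is at most
$$e^{2\ell}\delta^{-m}\int\sup_{B\subset R\subset B^+}\Lambda_r(R)\,\mu(dB),$$
where $B$ runs over the boxes in the cube with $e^{-s-1}\le|B|\le v/n$. Taking expectations and using (3.8) gives (3.11).

For (3.12), divide the volumes into at most $s\lambda+1$ layers $ve^{-1/\lambda}<n|R|\le v$. Suppose a box in such a layer has $K(R)>\lambda$. Then one of the at most two roots of $vh(r)=\lambda$ lies between $1$ and $N(R)/(n|R|)$. For that root, $\log\Lambda_r(R)\ge n|R|h(r)\ge\lambda-1$. Apply Markov's inequality, (3.11) and $\kappa\le h$. Q.E.D.

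**Proof of the Theorem.** From now on $v=nu$ and $y=G/m$, so that $y\to\infty$ and eventually $y\le s$. All statements are for large $n$. If $v\ge d/2$ and $G/2\le vh(r)\le2G$, then (3.1) gives

$$r\le Cy,\qquad cG/\log y\le v\kappa(r)\le2G. \tag{3.13}$$

If $vh(r)\sim G$, the monotonicity of $\kappa$ and $\kappa/h$ gives $v\kappa(r)\sim H^\pm$, the sign being that of $r-1$. From (3.2) and (3.13) we get $\lambda^\pm\sim G$. The relation $d+\Delta=o(G)$ is immediate.

*Step 1. Reduction to the Poisson process.* Put $x_0=G^{1/10}+m/y^2$ and $n_\pm=n\pm\sqrt{nx_0}$; note that $G=o(n)$. With probability at least $1-2e^{-cx_0}$, the sample can be enclosed between Poisson processes on the cube with intensities $n_-$ and $n_+$.

The function $g(k,v)=\operatorname{sgn}(k-v)(vh(k/v))^{1/2}$ increases in $k$, and (3.1) gives $|v\,\partial_vg|\le(k\vee v)^{1/2}$. So the signed square root of $K_n(R)$ lies between its two Poisson counterparts up to $C\sqrt{x_0}$, simultaneously for all $R$. At levels $O(G)$ the resulting error is $O(\sqrt{Gx_0})=o(m+\Delta)$. Replacing $n$ by $n_\pm$ changes $\lambda^+$, $\min(nu,\lambda^-)$ and the normalization of $D$ by amounts $o(m+\Delta)$ as well. It therefore suffices to treat the Poisson process, with $v\ge d/2$.

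*Step 2. Upper bounds.* Take $\lambda=\lambda^-+\varepsilon m+2\Delta$ in (3.12). Since $\lambda\sim G$, (3.2) yields

$$P\Bigl(\sup_{|R|\ge u}K(R)>\lambda^-+\varepsilon m+2\Delta\Bigr)\le Ce^{-\varepsilon m/2-\Delta}. \tag{3.14}$$

We always have $T^-\le v$, and $K(R)=n|R|$ for an empty box. So (3.14) gives the upper bounds for $T^-$ and $nD$.

For $T^+$, take $\lambda=\lambda^++\varepsilon m+\Delta$ and $r>1$ with $vh(r)=\lambda$. If $T^+\ge\lambda$, then some box of volume $u$ has $\Lambda_r(R)\ge e^\lambda$. By (3.13), $v\kappa(r)+2m(\lambda/m)^{3/4}\sim H^+$. Markov's inequality and (3.11) bound the probability by $Ce^{-\varepsilon m/2-\Delta}$.

*Step 3. Construction of extreme boxes.* Fix a sign and $\varepsilon\in(0,1)$. With a large absolute constant $C_1$, let $\lambda$ satisfy

$$\lambda\sim G,\qquad \lambda\le\lambda^\pm-\varepsilon m-C_1\Delta,\qquad\text{and }\lambda\le v\text{ if the sign is }-. \tag{3.15}$$

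We consider $r$ on the corresponding side of $1$, with $G/2\le vh(r)\le2G$, and write $\Lambda=\Lambda_r$. Put
$$\ell=y^{-1/2},\qquad\tau=\ell v/m,\qquad\delta=e^{3\ell}\ell/m.$$
Number the movable faces. Now let $B^+$ be obtained from $B$ by moving the first $m-1$ faces outward by $\delta$ times the side, and the last by $4\ell$ times the side. Define
$$\mathcal B=\{B:e^{-3\ell}u\le|B|\le e^{-2\ell}u,\ B^+\subset[0,1]^d\}.$$
The bijection $B\mapsto B^+$ multiplies both volume and $\mu$ by constants in $[e^{-6\ell},e^{6\ell}]$. By (3.9), applied at $s-1$, and (3.2),

$$\log\mu(\mathcal B)\ge\Gamma(s)-o(m)-C\log s. \tag{3.16}$$

From $B\in\mathcal B$ we build a random box $R_B$. For $f=1,\dots,m-1$ in turn, sweep face $f$ of the current box outward through a volume $\tau/n$. Place the face where $\Lambda$ of the added part is largest. Then move the last face outward until the volume is exactly $u$. We use closed boxes if $r>1$ and open boxes if $r<1$, so the maxima are attained; they are a.s. unique. The construction is possible because $e^{-2\ell}+\ell\le1$, and all swept regions lie in $B^+$.

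Write $M_f^*$ for the $f$-th maximum and $\sigma_f/n$ for the volume added at that stage. Everything examined before stage $f$ lies on the inner side of the hyperplane through face $f$ of $B$, and stage $f$ examines only its outer side. Hence the pairs $(M_f^*,\sigma_f)$ are independent copies of the maximum in Inequality 3 and its location. In particular

$$E\Lambda(R_B)=J^{m-1},\qquad J=EM^*\ge1+\kappa(r)\tau. \tag{3.17}$$

Let $dP^*=J^{1-m}\Lambda(R_B)\,dP$. Under $P^*$ the pairs remain independent, each with its law weighted by $M^*/J$. Given the pairs, the number of points in $B$ and in the last added part together is Poisson with mean $r(v-\sum\sigma_f)$. So $\log\Lambda(R_B)$ has conditional mean
$$vh(r)+\sum_{f<m}(\log M_f^*-h(r)\sigma_f),$$
and conditional variance at most $vr(\log r)^2\le CG\log y$.

We have $h(r)\tau\le2\sqrt y$. Doob's inequality with exponent $1+\ell$, as in the proof of (3.4), gives $E(M^*)^{1+\ell}\le C\sqrt y$. Hence $P^*(\log M_f^*>z)\le C\sqrt y\,e^{-\ell z}$, and $E^*(\log M_f^*)^2\le Cy(\log y)^2$. It follows that

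$$E^*\log\Lambda(R_B)=vh(r)+O(m\sqrt y\log y),\qquad\operatorname{Var}^*\log\Lambda(R_B)\le CG(\log y)^2. \tag{3.18}$$

The mean in (3.18) does not depend on $B$, and its error term is $o(G)$. By dominated convergence it is continuous in $r$, and at $r=0$ it equals $v$. We can therefore choose $r$ so that the mean equals $\lambda$. If the sign is $-$ and $\lambda=v$, we choose $r=0$. In all cases $vh(r)\sim G$, so $v\kappa(r)\sim H^\pm$.

With $\zeta=C\sqrt G\log y$, define
$$W_B=\Lambda(R_B)\,1\{|\log\Lambda(R_B)-\lambda|\le\zeta\},\qquad Z=\int_{\mathcal B}W_B\,\mu(dB),\qquad Z_0=\mu(\mathcal B)J^{m-1}.$$
Chebyshev's inequality gives $Z_0/2\le EZ\le Z_0$. If $r=0$, then $EZ=Z_0$.

*Step 4. The second moment.* Put $\eta=y^{-1/4}$, $p=\min(m,y^5)\ge2$ and $L=10p\log y$. Call two boxes of volume $u$ *close* if their symmetric difference has volume at most $\eta\ell u$. Call $B,B'\in\mathcal B$ *neighbours* if $|B^+\cap B'^+|\ge e^{-L}u$. We bound three contributions to $EZ^2=\iint E(W_BW_{B'})\,d\mu\,d\mu$.

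(a) *The boxes $R_B$ and $R_{B'}$ are close.* Let $R=R_B$ have sides $I_j$, and let $R'$, with sides $I_j'$, be close to it. Then $|R\cap R'|\ge e^{-\eta\ell}u$. Taking logarithms of the products of sides gives
$$\sum_j|I_j\triangle I_j'|/|I_j|\le3\eta\ell,\qquad |I_j'|\le e^{\eta\ell}|I_j|.$$

Describe $B'$ by the displacements of its faces from those of $R$, in units of the sides of $R$. In these coordinates $\mu$ has density $(u/|B'|)^{m/d}\le2$. If $R_{B'}$ is close to $R$, the last coordinate lies in a fixed interval of length $1$. The others lie within $\|\cdot\|_1$-distance $3\eta\ell$ of a fixed cube of side $\delta e^{\eta\ell}$. Integrating $\exp\{\gamma(3\eta\ell-\text{distance})\}$ with $\gamma=m/(\ell\sqrt\eta)$, we see that such $B'$ have measure at most
$$2e^{3\gamma\eta\ell}(\delta e^{\eta\ell}+2/\gamma)^{m-1}=2(\ell/m)^{m-1}e^{o(m)}.$$
Since $W_{B'}\le e^{\lambda+\zeta}$, this contribution is at most

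$$2Z_0\,e^{\lambda+\zeta+o(m)}(\ell/m)^{m-1}. \tag{3.19}$$

(b) *The boxes $B,B'$ are neighbours, but $R_B,R_{B'}$ are not close.* Here we use
$$W_BW_{B'}\le e^{\lambda+\zeta}(\Lambda(R_B)\Lambda(R_{B'}))^{1/2}.$$
Divide the range of every face into $\lceil y^2\rceil$ equal parts. This sorts the boxes between $B$ and $B^+$ into $\lceil y^2\rceil^m$ brackets $A\subset R\subset\bar A$, with $|\bar A\setminus A|\le C\ell u/y^2$. Do the same for $B'$.

Fix a pair of brackets containing boxes $R,R'$ of volume $u$ that are not close, and put $U=(\bar A\setminus A)\cup(\bar A'\setminus A')$. Then $|(A\triangle A')\setminus U|\ge\eta\ell u/2$. Throughout this pair of brackets,
$$(\Lambda(R)\Lambda(R'))^{1/2}\le(\Lambda(A\setminus U)\Lambda(A'\setminus U))^{1/2}\sup_{R''}\Lambda(R''\cap U).$$
The two factors on the right are independent. The second has mean at most $C^m$, by (3.4) with exponent $2$ and (3.13). By (3.1) and (3.13), the first has mean
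$$\exp\{-\tfrac12(\sqrt r-1)^2n|(A\triangle A')\setminus U|\}\le\exp(-v\kappa(r)\eta\ell/8)\le\exp(-cmy^{1/4}/\log y).$$

There are at most $y^{Cm}$ pairs of brackets. Since $L\le10m\log y$ and $L\le y^6$, (3.10) shows that the neighbours of $B$ have measure at most $y^{Cm}(\ell/m)^m$. This contribution is thus at most $\mu(\mathcal B)e^{\lambda+\zeta}(\ell/m)^m$, which is again bounded by (3.19).

(c) *The boxes $B,B'$ are not neighbours.* Put $U=B^+\cap B'^+$ and condition on the points in $U$. Then $\Lambda(R_B)$ and $\Lambda(R_{B'})$ are independent. At each of the first $m-1$ stages of the construction, the swept region outside $U$ has not yet been examined and has volume at most $\tau/n$. Given the past, the supremum of its likelihood ratio therefore has mean at most $J$. The factors from $B\setminus U$ and from the last stage have conditional mean one. Hence
$$E(\Lambda(R_B)\mid N|_U)\le J^{m-1}\sup_R\Lambda(R\cap U),$$
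and likewise for $B'$. By (3.4) and (3.13), this contribution is at most

$$Z_0^2\exp\{4m/p+4pG(Cy)^pe^{-L}\}\le Z_0^2e^{5m/p}. \tag{3.20}$$

If $r=0$, then $\Lambda(R\cap U)\le e^{n|U|}$, so the contribution is also at most $Z_0^2\exp(2ve^{-L})$.

By (3.16) and (3.17), the ratio of (3.19) to $Z_0^2$ is at most
$$\frac{2e^{\lambda+\zeta+o(m)}}{\mu(\mathcal B)(v\kappa(r))^{m-1}}\le\exp\{\lambda-\lambda^\pm+o(m)+C\Delta\}.$$
This tends to $0$ if $C_1$ is large enough. On $\{Z>0\}$ some box $R$ of volume $u$ in the cube has $\log\Lambda(R)\ge\lambda-\zeta>0$. This forces $N(R)-v$ to have the sign of $r-1$. From $P(Z>0)\ge(EZ)^2/EZ^2$ we obtain

$$P(T^\pm\ge\lambda-\zeta)\ge P(Z>0)\ge c\exp(-5my^{-5}). \tag{3.21}$$

*Step 5. The lower bounds in (i).* Take $\lambda=\lambda^\pm-\varepsilon m-C_1\Delta$, assuming for the moment that $\lambda\le v$ if the sign is $-$. Put $x=\varepsilon m+\Delta$. Let $b$, on the appropriate side of $v$, solve $vh(b/v)=\lambda-\zeta-x$. Then

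$$|\log(b/v)|\le C\log y,\qquad(b\vee v)(\log(b/v))^2\le CG(\log y)^2. \tag{3.22}$$

For $b\ge v/2$ this follows from (3.13). For $b<v/2$ we have $v\le CG$ and $b\log(ev/b)=v-vh(b/v)\ge\varepsilon m$. Hence $b/v\ge y^{-2}$, and (3.22) follows again.

Apply (3.5) with $z=x/|\log(b/v)|$, and use (3.21). The probability that $N^+\le b-z$, respectively $N^-\ge b+z$, is at most

$$C\exp\Bigl\{5my^{-5}-\frac{cx^2}{G(\log y)^2}\Bigr\}\to0. \tag{3.23}$$

Outside this event, the convexity of $h$ gives $T^\pm\ge\lambda-\zeta-2x$. As $\zeta=o(\Delta)$, this is the required bound.

It remains to treat the sign $-$ when $v<\lambda$. With $k=N^-\wedge v$ we have $v-T^-=k\log(ev/k)$, which increases when the intensity is raised by adding points. Since $\lambda^-$ does not depend on the intensity, we may raise it until $v=\lambda$ and apply the bound just proved. This completes (i).

*Step 6. The lower bound in (ii).* Now $u=d/n$. Put $v'=\lambda^--2\varepsilon m-C_2\Delta$. Replacing $u$ by $v'/n$ changes $s$ by $O(\log s)$. By (3.2), it changes $\lambda^-$ by $o(m)+O(\log s)$. So for large $C_2$, Steps 3 and 4 apply at the volume $v'/n$, with $\lambda=v'$ and $r=0$. We keep the notation $y,L$ for this volume. The event $\{Z>0\}$ implies $nD\ge v'$.

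If $m\le y^5$, then $v'e^{-L}\to0$. The remark following (3.20) gives $EZ^2\le(1+o(1))(EZ)^2$, and so $P(nD\ge v')\to1$. If $m>y^5$, then (3.6) and (3.21) give

$$P(nD\le v'-\varepsilon m)\le C\exp(5my^{-5}-c\varepsilon^2my^{-3})\to0. \tag{3.24}$$

This proves (ii).

Finally, let $d\ge(\log n)^2$. Then $y\le C\log\log n$, $m>y^5$ and $\Delta=o(d)$. Every exceptional probability in Steps 1, 2, 5 and 6 is at most $C\exp(-c\varepsilon^2m/y^3)$, which is summable in $n$. The Borel–Cantelli lemma gives the almost sure assertion. Q.E.D.

In the remaining proofs, (3.12) and (3.14) are transferred to the sample by Step 1. The exceptional probabilities are again summable when $d\ge(\log n)^2$.

**Proof of Corollary 1.** Put $r_R=\hat F_n\{R\}/|R|$. The square of the ratio in (1.2), multiplied by $v^{1-2\nu}$, equals

$$K_n(R)\,\phi(r_R)\,(u/|R|)^{1-2\nu}(1-|R|)^{2\nu-2}. \tag{3.25}$$

We must compare this with $v(r_n-1)^2=G\phi(r_n)$. The lower bound follows from $T_n^+(u)/G\to1$ and the convexity of $h$.

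For $u\le|R|\le1/s$, (3.14) gives $K_n(R)\le(1+o_P(1))G$ uniformly. By convexity, $r_R-1\le(1+o_P(1))(r_n-1)$. Since $\phi$ is increasing, (3.25) is at most $(1+o_P(1))G\phi(r_n)$.

For $1/s\le|R|\le\frac12$, apply (3.12) with $\log s$ in place of $s$. With probability tending to one, $K_n(R)\le G/5$ throughout this range, and then (3.25) is at most $\frac45G\phi(r_n)$. This proves (2.7). The special case follows from $\phi(1)=2$.

Under the assumptions of (2.8), we have $\Delta=o(d)$ and $H^+\sim G$. Hence $\lambda^\pm=d(\log s+\log\log s+1+o(1))$. Also $\phi(r_R)=2+O_P((G/v)^{1/2})$ uniformly, while $G(G/v)^{1/2}+G/s=o(d)$. The same argument now gives (2.8). Q.E.D.

**Proof of Corollary 2.** The assertion about $D_n$ is (2.6). The lower bounds for the one-sided suprema follow from (2.5) with $u=d(\log s)^2/n$.

For the upper bound, put $s'=(1+\varepsilon)s$. Replacing $s$ by $s'$ increases $\lambda^-$ by at most $\varepsilon d+o(d)$. So (3.12) disposes of all quadrants of volume at least $e^{-s'}$. In particular, with probability tending to one they all have $K_n\le2G$.

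A quadrant of volume $e^{-s'}$ has expected count $de^{-\varepsilon s}$. If it held at least $d/\sqrt s$ points, it would have $K_n\ge\varepsilon d\sqrt s/2>2G$. Hence every smaller quadrant holds fewer than $d/\sqrt s$ points.

Suppose such a smaller quadrant $R$ holds $k$ points and has $K_n(R)\ge G$. Then $k>n|R|$, and therefore
$$k\log(1/|R|)\ge G+k\log(n/k).$$
For the smallest quadrant containing $k$ specified observations, the left side has the gamma distribution with shape $d$. Put $a=s^{-1/2}$ and apply Markov's inequality to its exponential moment of order $1-a$. The probability of the event just described is at most
$$\sum_{1\le k<d/\sqrt s}\Bigl(\frac{en}k\Bigr)^ka^{-d}e^{-(1-a)(G+k\log(n/k))}\le d\,e^{3d-G/3}\to0,$$
because $a^{-d}=e^{G/2}$ and $ak\log(n/k)\le2d$. Q.E.D.

**Proof of Corollary 3.** Since $G\sim\log n+2d\log s$, convergence in probability follows from (2.6). A Poisson variable with integer mean $n$ is at most $n$ with probability at least $\frac12$. Thus (3.12) and (3.2) give
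$$P(nD_n>\lambda)\le2P(nD>\lambda)\le Ce^{-\lambda/4},\qquad\lambda\ge2G.$$
So $nD_n/G$ is uniformly integrable, and (2.10) follows.

From (2.2) we have $0\le\Gamma(s)-2d\log(es/(2d))\le s$. If $d/s\to\infty$, then $\Delta=o(d)$ and $\lambda^-=2d(\log s+\log\log s+1+o(1))$. This gives (2.11). Q.E.D.
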